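# A Short Proof of the Exact Variance of Random Return in Distributional LQR with Symmetric Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng, Wang and Gao (2026) found the exact variance of the discounted return of a discrete-time linear quadratic regulator (LQR) under stabilizing linear feedback and i.i.d. disturbances that are symmetric about the origin and have finite covariance. We give a short proof that starts from the definition of the return. Superposition splits the return into three terms, and one sign change shows that they are uncorrelated. The term that is quadratic in the disturbances is never expanded: it is a discounted copy of the return from a random initial state, so its variance solves a scalar linear equation. When the fourth moment of the disturbances is infinite, both sides of the formula are infinite. For zero-mean disturbances with a finite fourth moment, the same argument removes the symmetry assumption at the cost of one explicit extra term.

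## 1 Introduction

In the stochastic LQR, a feedback gain is usually judged by the mean of its cumulative quadratic cost, or return. Risk-aware design also needs to know how much this return fluctuates. For a stabilizing gain and symmetric i.i.d. disturbances, the main theorem of Teng et al. (2026, Theorem 1) expresses the variance of the discounted return through two Lyapunov equations. Their mean-variance controller design rests on this formula.

The original proof takes a series representation of the return from earlier work. It evaluates five double series by separating equal and unequal indices, and then sums a recursion for the second moments of an auxiliary process. The answer is much simpler than this calculation, which suggests the following question:

> *Can the variance of the return be found without computing correlations between times or following the moments of the state?*

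It can. A trajectory that starts at the origin pays nothing at time zero and is at a fresh disturbance $w$ at time one. Hence the return from the origin has the law of $\gamma$ times the return from $w$, where $\gamma$ is the discount factor. By superposition, the return from $w$ is in turn the return from the origin plus two explicit terms. Taking variances gives one equation in one unknown number.

### 1.1 Contributions

Throughout, the gain is stabilizing, the weights are positive definite, and the disturbances are i.i.d. with zero mean and finite covariance.

1. For symmetric disturbances, we prove the variance formula of Teng et al. (Theorem 1) by applying one three-term identity (Proposition 1) at two initial states. No result on distributional LQR or Markov decision processes is used. Their fourth-moment bound and their Gaussian formula follow (Corollaries 1 and 2).
2. For disturbances with a finite fourth moment, we show that dropping symmetry adds a single term, linear in the initial state (Theorem 2).

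The original statement also calls an auxiliary matrix $Z$ positive definite. This requires an invertible closed-loop matrix (Remark 1) and has no effect on the formula. We do not treat the optimization algorithm of Teng et al. or its convergence.

### 1.2 Related work

The closest work is Teng et al. (2026), to whom Theorem 1 and both corollaries are due. They also use symmetry to cancel odd moments. Their starting point is the series for the return obtained by Wang et al. (2023, 2024). Teng et al. (2025) write a truncation of that series as a constant plus a linear and a quadratic form in the disturbances. For a deterministic initial state, our three-term split is the untruncated version of theirs. In continuous time with Gaussian noise, Bijl et al. (2016) compute the cost variance from double integrals, allowing a Gaussian initial state.

A second line of work concerns general Markov models. Sobel (1982) gives a Bellman-type equation for the return variance in finite Markov decision processes. For compact models, Chen et al. (2026, Proposition 3.2) express that variance as a discounted sum of expected one-step variances. In the LQR setting, Sayedana et al. (2024) use completion of squares, symmetry and martingale differences to prove a central limit theorem for the cumulative cost. A third-moment vector like the one in Theorem 2 appears in the one-step predictive variance of Tsiamis et al. (2020).

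Our relation between the returns from $0$ and from $w$ is the distributional Bellman equation (Bellemare et al. 2017) at a single point. Reading moments off a distributional fixed-point equation is also classical, for instance for perpetuities (Vervaat 1979). The step added here is to apply the three-term split at a *random* initial state, so that the equation at this single point determines the variance everywhere.

Section 2 fixes the setting, Section 3 states the results, Section 4 compares the proofs, and Section 5 concludes. The complete proof of Theorem 1 consists of Appendices A and B.

## 2 Preliminary and problem statement

**Notation.** We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the symmetric positive semidefinite and positive definite $n\times n$ matrices. The symbols $\rho(\cdot)$, $\lambda_{\min}(\cdot)$ and $\|\cdot\|$ stand for the spectral radius, the least eigenvalue, and the Euclidean or spectral norm. Equality in distribution is written $\overset{D}{=}$. A random variable outside $L^2$ has variance $+\infty$.

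The system is
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad u_t=Kx_t,$$
with $x_t\in\mathbb R^n$. The disturbances $v_0,v_1,\dots$ are i.i.d. with zero mean and covariance $\Sigma\in\mathbb S^n_+$, and $w$ denotes one more independent copy of $v_0$. Fix symmetric positive definite weights $Q,R$ and a discount factor $\gamma\in(0,1)$. Put
$$A_K=A+BK,\qquad Q_K=Q+K^\top RK.$$
We always assume that $K$ is stabilizing, that is, $\rho(A_K)<1$.

### 2.1 Canonical discounted LQR

We use one standard fact of linear algebra. If $\rho(F)<1$, then $\sum_k\|F^k\|<\infty$, and the equation $X-FXF^\top=N$ has the unique solution $X=\sum_{k\ge0}F^kN(F^k)^\top$. In particular, the solution of $P=Q_K+\gamma A_K^\top PA_K$ is
$$P=\sum_{t=0}^\infty\gamma^t(A_K^t)^\top Q_KA_K^t\ \succeq\ Q. \tag{1}$$

### 2.2 Distributional LQR

Let the initial state $\xi$ be deterministic, or random and independent of $(v_t)_{t\ge0}$. The random return from $\xi$ is
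$$G^K(\xi)=\sum_{t=0}^\infty\gamma^t\,x_t^\top Q_Kx_t,\qquad x_0=\xi. \tag{2}$$
Returns from different initial states are driven by the same disturbances.

### 2.3 Problem statement

Given $x\in\mathbb R^n$, the task is to derive $\operatorname{Var}[G^K(x)]$ in closed form directly from (2).

## 3 Variance of random return $G^K(x)$

### 3.1 Symmetric exogenous disturbances

We first work under the hypothesis of Teng et al. (2026).

**Assumption 1.** The disturbance law is symmetric about the origin: $w\overset{D}{=}-w$.

The initial state interacts with the disturbances only through one random vector $\ell$. This vector and its covariance are
$$\ell=\sum_{k=1}^\infty\gamma^k(A_K^k)^\top Pv_{k-1},\qquad W=\sum_{k=1}^\infty\gamma^{2k}(A_K^k)^\top P\Sigma PA_K^k. \tag{3}$$
Indeed, the first series converges absolutely in $L^2$ and has independent zero-mean terms, so $\mathbb E[\ell]=0$ and $\mathbb E[\ell\ell^\top]=W$.

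**Proposition 1.** *Suppose that Assumption 1 holds, that $\xi$ is independent of $(v_t)_{t\ge0}$, and that $w,\xi\in L^4$. Then, almost surely,*
$$G^K(\xi)=\xi^\top P\xi+2\xi^\top\ell+G^K(0). \tag{4}$$
*The three terms are square integrable and pairwise uncorrelated, and*
$$\operatorname{Var}[G^K(\xi)]=\operatorname{Var}[\xi^\top P\xi]+4\operatorname{tr}\big(W\,\mathbb E[\xi\xi^\top]\big)+\operatorname{Var}[G^K(0)]. \tag{5}$$

**Proof.** See Appendix A. ∎

Taking $\xi=w$ in (5) determines the last term. Taking $\xi=x$ then gives the theorem.

**Theorem 1** (Teng et al. 2026). *In the setting of Section 2 and under Assumption 1, for every $x\in\mathbb R^n$,*
$$\operatorname{Var}[G^K(x)]=\frac{\gamma^2}{1-\gamma^2}\Big(\mathbb E\big[(w^\top Pw)^2\big]-\operatorname{tr}^2(P\Sigma)\Big)+4\gamma^2\operatorname{tr}(P\Sigma PZ), \tag{6}$$
*where $Z\in\mathbb S^n_+$ is the unique solution of*
$$Z-\gamma^2A_KZA_K^\top=A_KSA_K^\top,\qquad S:=xx^\top+\frac{\gamma^2}{1-\gamma^2}\Sigma. \tag{7}$$
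*Both sides of (6) are finite if $\mathbb E\|w\|^4<\infty$, and both equal $+\infty$ otherwise.*

**Proof.** See Appendix B. ∎

**Remark 1.** Teng et al. assume $\Sigma\in\mathbb S^n_{++}$ and state that $Z\in\mathbb S^n_{++}$. By (7), $Z=A_K(S+\gamma^2Z)A_K^\top$, and for such $\Sigma$ the middle factor is positive definite. Thus $Z$ is positive definite exactly when $A_K$ is invertible. For example, $A_K=0$ gives $Z=0$.

**Corollary 1** (Teng et al. 2026). *Under Assumption 1, if $\mathbb E\|w\|^4=\phi^4<\infty$, then*
$$\operatorname{Var}[G^K(x)]\le\frac{\gamma^2}{1-\gamma^2}\Big(\|P\|^2\phi^4-\operatorname{tr}^2(P\Sigma)\Big)+4\gamma^2\operatorname{tr}(P\Sigma PZ).$$

**Proof.** Insert $0\le w^\top Pw\le\|P\|\,\|w\|^2$ into (6). ∎

**Remark 2.** Teng et al. work with a series for $G^K(x)$ in place of (2). Our proof does not need that series, but it is easily recovered. The identity (4) uses only second moments and no symmetry: read $L^2,L^1$ for $L^4,L^2$ in the first step of Appendix A. Let $G_j$ and $\ell_j$ denote $G^K(0)$ and $\ell$ computed from the shifted disturbances $v_j,v_{j+1},\dots$. One step from the origin, followed by (4), gives
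$$G_j=\gamma\big(v_j^\top Pv_j+2v_j^\top\ell_{j+1}+G_{j+1}\big). \tag{8}$$
Since $\gamma^jG_j\to0$ in $L^1$, iteration yields
$$G^K(x)=x^\top Px+2x^\top\ell_0+\sum_{j=0}^\infty\gamma^{j+1}\big(v_j^\top Pv_j+2v_j^\top\ell_{j+1}\big).$$
With each $\ell_j$ written out, this is equation (3) of their paper with $w_k=v_k$. Theorem 1 therefore covers both descriptions of the return.

### 3.2 Gaussian exogenous disturbances

For Gaussian noise, the covariance determines the fourth moment in (6).

**Corollary 2** (Teng et al. 2026, Theorem 2). *If $w\sim\mathcal N(0,\Sigma)$, then*
$$\operatorname{Var}[G^K(x)]=\frac{2\gamma^2}{1-\gamma^2}\operatorname{tr}(P\Sigma P\Sigma)+4\gamma^2\operatorname{tr}(P\Sigma PZ).$$

**Proof.** Let $\lambda_i$ be the eigenvalues of $\Sigma^{1/2}P\Sigma^{1/2}$. Then $w^\top Pw\overset{D}{=}\sum_i\lambda_iz_i^2$ with independent standard normal $z_i$. The bracket in (6) is the variance of this sum, which is $2\sum_i\lambda_i^2=2\operatorname{tr}(P\Sigma P\Sigma)$. ∎

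### 3.3 Asymmetric exogenous disturbances

Without symmetry, only one covariance between the terms of (4) can be nonzero. It also satisfies a one-step equation.

**Theorem 2.** *In the setting of Section 2, without Assumption 1, suppose that $\mathbb E\|w\|^4<\infty$. Put $\kappa=\mathbb E[(w^\top Pw)\,w]$. Then $\operatorname{Var}[G^K(x)]$ equals the right side of (6) plus*
$$4\gamma^2\,\kappa^\top PA_K(I-\gamma^2A_K)^{-1}x. \tag{9}$$
*In particular, (6) holds for all $x$ if and only if $A_K^\top P\kappa=0$.*

**Proof.** See Appendix C. ∎

## 4 Comparison with earlier arguments

The difficulty in (6) lies in $G^K(0)$, a quadratic form in infinitely many disturbances. The available routes handle it differently.

**Series expansion.** In the notation of Teng et al. (2026), $G^K(0)=\Psi_2+2\Psi_3$ and $x^\top\ell=\Psi_1$. Once the series representation is available, their proof evaluates three double series for the cross moments of the $\Psi_i$ and two more for the variances. A recursion for the second moments of the predicted state then identifies $Z$. None of these calculations occurs here.

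**Martingale or Bellman recursion.** The results of Sobel (1982) and Chen et al. (2026) assume finite or compact state spaces, but their methods can be adapted to prove (6). The martingale route computes the value function, telescopes the return into infinitely many increments and proves that they are orthogonal. It then computes their conditional variances and sums these against the second moments of the state. The Bellman route leads to an equation for an unknown unbounded function on $\mathbb R^n$, which requires a trial solution and a uniqueness argument.

**The present proof.** There are three uncorrelated terms and one unknown number. Once that number is known to be finite, uniqueness amounts to $\gamma^2\ne1$. The proof uses no conditional expectations and never computes the mean return or the moments of $x_t$. Its analytic content is one $L^4$ bound and one interchange of absolutely convergent sums. It also explains the matrix $S$ in (7), whose two summands come from the two initial states $x$ and $w$.

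## 5 Conclusion

For stabilizing feedback and symmetric i.i.d. disturbances, the variance formula of Teng, Wang and Gao follows from superposition, one sign change and one step from the origin. With a finite fourth moment, the same decomposition gives the exact correction for zero-mean asymmetric disturbances. A natural next step is to apply (8) to higher moments of the return.

## Appendix A: Proof of Proposition 1

*Superposition.* The state is $x_t=A_K^t\xi+y_t$, where $y_t=\sum_{k=1}^tA_K^{t-k}v_{k-1}$ is the trajectory from the origin. Since $\sum_k\|A_K^k\|<\infty$, the triangle inequality bounds both $A_K^t\xi$ and $y_t$ in $L^4$, uniformly in $t$. Expanding the square in (2) therefore gives three series that converge absolutely in $L^2$, and hence almost surely. The two pure terms sum to $\xi^\top P\xi$, by (1), and to $G^K(0)$. The mixed term is $2\xi^\top$ times
$$\sum_{t\ge1}\gamma^t(A_K^t)^\top Q_Ky_t=\sum_{k\ge1}\gamma^k(A_K^k)^\top\underbrace{\sum_{t\ge k}\gamma^{t-k}(A_K^{t-k})^\top Q_KA_K^{t-k}}_{=P}\;v_{k-1}=\ell.$$
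The interchange is valid because the $(t,k)$ term has $L^2$ norm $O(\gamma^t)$ and $\sum_tt\gamma^t<\infty$. This proves (4).

*Sign change.* The first and last terms of (4) are independent. Replacing the whole sequence $(v_t)$ by $(-v_t)$ preserves its joint law with $\xi$, fixes those two terms, and negates the middle one. The covariance of the middle term with either of the others thus equals its own negative, and so vanishes. Finally, $\ell$ is independent of $\xi$ and has mean zero and covariance $W$, so $\operatorname{Var}[\xi^\top\ell]=\operatorname{tr}(W\,\mathbb E[\xi\xi^\top])$. Adding the three variances gives (5). ∎

## Appendix B: Proof of Theorem 1

By Section 2.1, the unique solution of (7) is $Z=\sum_{k\ge1}\gamma^{2k-2}A_K^kS(A_K^k)^\top\in\mathbb S^n_+$. Comparing with (3) term by term under the trace gives
$$\operatorname{tr}(WS)=\gamma^2\operatorname{tr}(P\Sigma PZ). \tag{10}$$

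Suppose that $\mathbb E\|w\|^4<\infty$, so that $c:=\operatorname{Var}[G^K(0)]$ is finite by Proposition 1. When $x_0=0$, the cost at time zero vanishes, and $x_1=v_0$ is independent of $v_1,v_2,\dots$. Hence
$$G^K(0)\overset{D}{=}\gamma\,G^K(w).$$
Equation (5) with $\xi=w$ now gives
$$c=\gamma^2\big(\operatorname{Var}[w^\top Pw]+4\operatorname{tr}(W\Sigma)+c\big). \tag{11}$$
Solve for $c$ and use (5) with $\xi=x$:
$$\operatorname{Var}[G^K(x)]=4x^\top Wx+c=\frac{\gamma^2}{1-\gamma^2}\operatorname{Var}[w^\top Pw]+4\operatorname{tr}(WS).$$
By (10) and $\mathbb E[w^\top Pw]=\operatorname{tr}(P\Sigma)$, this is (6).

If $\mathbb E\|w\|^4=\infty$, the bounds
$$G^K(x)\ge\gamma\lambda_{\min}(Q)\|A_Kx+v_0\|^2,\qquad w^\top Pw\ge\lambda_{\min}(Q)\|w\|^2$$
show that neither $G^K(x)$ nor $w^\top Pw$ lies in $L^2$. Both sides of (6) are then $+\infty$. ∎

## Appendix C: Proof of Theorem 2

Appendix A uses symmetry only for the two covariances involving $\xi^\top\ell$. Put $h=\mathbb E[\ell\,G^K(0)]$. Since $\xi$ is independent of $(\ell,G^K(0))$ and $\mathbb E[\ell]=0$,
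$$\operatorname{Cov}(\xi^\top\ell,\ \xi^\top P\xi)=0,\qquad\operatorname{Cov}\big(\xi^\top\ell,\ G^K(0)\big)=h^\top\mathbb E[\xi].$$
Thus (5) holds with $4h^\top\mathbb E[\xi]$ added to its right side. This term vanishes for $\xi=w$, so (11) is unchanged and the right side of (6) gains exactly $4h^\top x$.

To find $h$, use the notation of Remark 2. By (3) and (8),
$$\ell_0=\gamma A_K^\top(Pv_0+\ell_1),\qquad G_0=\gamma\big(v_0^\top Pv_0+2v_0^\top\ell_1+G_1\big).$$
The pair $(\ell_1,G_1)$ has the law of $(\ell_0,G_0)$ and is independent of $v_0$. Multiply the two identities and take expectations. Four of the six terms contain a factor $\mathbb E[v_0]=0$ or $\mathbb E[\ell_1]=0$, and the other two give
$$h=\gamma^2A_K^\top(P\kappa+h).$$
Therefore $h=\gamma^2(I-\gamma^2A_K^\top)^{-1}A_K^\top P\kappa$, and $4h^\top x$ equals (9). It vanishes for every $x$ exactly when $A_K^\top P\kappa=0$. ∎
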